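# The maximal uniform breakdown point of regressions with lagged variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reweighted least trimmed squares (RLTS) has breakdown point $1/2$ in cross-sectional regression, and the value $1/(2L+2)$ is quoted for models with $L$ lags. We find how far any estimator can improve on this. The regressors are continuously distributed, outliers replace all variables recorded at a date, and the estimation error has to stay bounded uniformly in the true parameters. For the slopes of a distributed-lag model with $k$ regressor series, the maximal breakdown point is asymptotically $1/(2+2\min\{k,L\})$. Least trimmed squares with data-dependent trimming reaches at most $1/(L+2+\min\{k,L\})$, and for the intercept no estimator exceeds $1/(2L+2)$. The first result extends to dynamic multipliers in models with lagged responses and linearly restricted lag coefficients. Under density and moment conditions, an optimal estimator can be made to coincide with RLTS on uncontaminated data with probability tending to one. For independent Gaussian regressors and errors and $L\ge 3k+2$, the smallest possible maximal error at distance $\eta$ below the breakdown point is $\exp\{\Theta(1/\eta)\}$.

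*Keywords:* breakdown point, distributed lags, least trimmed squares, maximum bias

*JEL codes:* C13, C22

# 1. Introduction

High breakdown-point regression is often applied to time series, where one wrongly recorded date enters several regression equations. The RLTS estimator of Čížek (2010) is a natural candidate for such data. It is the least trimmed squares (LTS) estimator with an amount of trimming chosen from the data, and its asymptotic theory allows for serial dependence. Its breakdown point $1/2$ is however derived for independent observations. For models with $L$ lags, Čížek (2010, Section 4) refers to Genton and Lucas (2003) for a reduction by the factor $1+L$. With a year of monthly lags, less than 4% remains. We ask how much of this loss is due to the method and how much to the model.

The value $1/(2L+2)$ is obtained by counting contaminated equations (see Rousseeuw and Leroy, 1987, Section 7.2, and Raymaekers and Rousseeuw, 2023). It therefore says nothing about methods that limit the propagation of an outlier, such as that of Muler et al. (2009). Existing breakdown results for time series mostly concern particular statistics. Genton and Lucas (2003, 2005) treat estimators of a first-order autoregression under specified outlier processes, and Ma and Genton (2000) obtain the value $1/4$ for autocovariances. In system identification, Xu et al. (2012) study distributed lags with outliers in the response only, and Ruwanpathirana and Tyagi (2026) give error bounds for contaminated vector autoregressions. Finally, Raymaekers and Rousseeuw (2026) prove that a penalized cellwise version of LTS has breakdown point close to $1/2$. Their definition requires boundedness at one fixed sample, so a collapse of the slopes towards zero does not count as breakdown. We know of no result that gives the best possible breakdown point in regression with lagged regressors once such a collapse is counted.

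In this paper, we determine that value for almost all regressors and errors, up to a number of dates that does not grow with the sample size. In unrestricted models it depends on the number of series as well as on the lag length. For example, it equals $1/4$ for one regressor with any positive number of lags. If a distributed-lag model has more lags than regressor series, no data-dependent trimming of LTS attains the optimum, but an estimator that trims dates instead of equations does. For the intercept, on the other hand, $1/(2L+2)$ turns out to bind all estimators. We also show that, in Gaussian models with sufficiently many lags, the error of every estimator grows exponentially as the contamination approaches the optimal breakdown point.

Several ingredients are borrowed. Placing a contaminated sample halfway between two clean ones is the standard way to bound breakdown points (Donoho and Huber, 1983). Treating outlying dates as missing is familiar in time-series analysis (Gómez et al., 1999). Accepting an efficient estimate only if it passes a robust check is the cross-checking idea of He and Wang (1996). The exponential lower bound uses the second-moment argument of Karmarkar et al. (1986) for number partitioning.

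Section 2 introduces the model and the breakdown point, and Section 3 defines the estimator. Breakdown points are derived in Section 4 and asymptotic error bounds in Section 5. All proofs are in the appendices.

# 2. Least trimmed squares and breakdown with lagged variables

A sample $Z$ consists of records $(y_t,x_t)\in\mathbb R\times\mathbb R^k$, $k\ge1$, at dates $t=1-L,\dots,n$. With $B$ denoting the lag operator, the model is

$$\phi(B)y_t=\alpha+\beta(B)^\top x_t+\varepsilon_t,\qquad t=1,\dots,n,\tag{1}$$

where $\phi(B)=1+\sum_{l=1}^L\phi_lB^l$ and $\beta(B)=\sum_{l=0}^L\beta_lB^l$. Polynomials are identified with their coefficient vectors. The parameter $\theta=(\alpha,\phi,\beta)$ lies in $\Theta=\mathbb R\times\Phi\times\mathcal B$. Here $\Phi$ is a non-empty compact semialgebraic set, for instance the closure of the stationarity region, and $\mathcal B\neq\{0\}$ is a linear space. Omitted lags and polynomial lag schemes are thus allowed.

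We estimate the dynamic multipliers $\psi(\theta)$, defined as the first $2L+1$ coefficients of the power series $\beta(B)/\phi(B)$. They determine the whole series. The main special case is the *distributed-lag model*, in which $L\ge1$, $\Phi=\{1\}$, and $\beta$ is unrestricted. It has $p=1+k(L+1)$ parameters, and estimating $\psi(\theta)$ amounts to estimating the slopes.

Let $r(\theta;Z)\in\mathbb R^n$ be the vector of residuals of (1). LTS minimizes the sum of the $h$ smallest squared residuals. RLTS does the same for a number $h=\hat h_n\ge[n/2]$ computed from an initial fit, where $[\cdot]$ denotes the integer part.

Some care is needed in defining breakdown. Boundedness at one fixed sample is achieved by a constant estimator, which is usually excluded by requiring regression equivariance (Davies and Gather, 2005). That device fits model (1) poorly, because adding a multiple of $x_{t-1}$ to $y_t$ changes the number of dates at which two samples differ. Moreover, outliers in time series tend to drive estimates to zero rather than to infinity (Genton and Lucas, 2005). We therefore require a bound that is uniform in the true parameter.

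Let $w=(x_{1-L},\dots,x_n,\varepsilon_1,\dots,\varepsilon_n)$. Let $\mathcal Z(\theta,w)$ be the set of samples that satisfy (1) with these regressors and errors; its members differ in the starting values of $y_t$. Write $d(Z,Z')$ for the number of dates at which two samples differ. An estimator $T$ is any Borel function of the sample. Its maximal error under $m$ outliers is

$$\mathrm{ME}_m(T,w)=\sup\big\{\|T(\tilde Z)-\psi(\theta)\|:\ \theta\in\Theta,\ Z\in\mathcal Z(\theta,w),\ d(Z,\tilde Z)\le m\big\},\tag{2}$$

and its *uniform breakdown point* is

$$\varepsilon_n^*(T,w)=\max\{m/n:\ m\le n,\ \mathrm{ME}_m(T,w)<\infty\},\qquad\max\emptyset=0.$$

If $L=0$ and $T$ is regression equivariant, the supremum over $\theta$ is redundant, and $\varepsilon_n^*$ is the breakdown point used by Čížek (2010), applied to the slopes.

"Almost every $w$" refers to Lebesgue measure. Such statements hold almost surely whenever $w$ has a density, whatever the heteroscedasticity, asymmetry, or dependence of the errors.

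# 3. Date-wise least trimmed squares

Call one coordinate of one record a *cell*. For a set $J$ of cells, let $V_J(\theta)\subseteq\mathbb R^n$ be the linear space of changes of $r(\theta;Z)$ obtainable by altering those cells. It does not depend on $Z$. For a set $S$ of dates, $V_S(\theta)$ refers to all cells at these dates. The decisive quantity is

$$\tau_n=\min\{|S|:\ V_S(\theta)=\mathbb R^n\text{ for some }\theta\in\Theta\},\tag{3}$$

the least number of dates from which all residuals can be controlled. Clearly $n/(k+1)\le\tau_n\le n$.

Put $D=3(k+2)(L+1)$, assume from now on that $n\ge(k+1)D$, and let $m_n=[(\tau_n-D)/2]$. We allow the records at $m_n$ dates to be replaced by their best-fitting values:

$$Q(\theta;Z)=\min\{\|r(\theta;Z')\|:\ d(Z,Z')\le m_n\}.\tag{4}$$

For $L=0$, $Q^2$ is the LTS criterion with $h=n-m_n$. For $L>0$, trimming a date costs at most $k+1$ degrees of freedom, however many equations it enters.

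Fix $\gamma>1$, possibly depending on $n$, and a pilot estimator $\tilde\theta_n$ such as RLTS. Call $\theta\in\Theta$ *acceptable* if

$$Q(\theta;Z)\le\gamma\inf_{\theta'\in\Theta}Q(\theta';Z).\tag{5}$$

The *date-wise LTS* (DLTS) estimator $\hat\theta_n$ equals $\tilde\theta_n$ if the pilot is acceptable. Otherwise it is any acceptable point, or a fixed element of $\Theta$ if there is none. Condition (5) is semialgebraic, so the choice can be made measurably. We write $\hat\psi_n=\psi(\hat\theta_n)$.

# 4. Fundamental properties

The first theorem shows that the maximal uniform breakdown point is $\tau_n/(2n)+O(1/n)$.

**Theorem 1.** *The following statements hold in model (1).*

1. *Every estimator $T$ satisfies $\varepsilon_n^*(T,w)<\tau_n/(2n)$ for almost every $w$.*
2. *For any pilot and any $\gamma>1$, DLTS satisfies $\varepsilon_n^*(\hat\psi_n,w)\ge[(\tau_n-D)/2]/n$ for almost every $w$.*
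3. *Let the response (series $0$) enter at lags $0,\dots,L_0$ and regressor $j$ (series $j$) at lags $0,\dots,L_j$. Suppose that $\beta$ is otherwise unrestricted and that $\Phi$ has non-empty interior in $\mathbb R^{L_0}$. Then $\tau_n=\lceil n/\nu\rceil$, where $\nu$ is the largest integer for which there are distinct series $j_0,\dots,j_{\nu-1}$ with $L_{j_l}\ge l$ for all $l$.*

In the setting of point 3, the optimum is thus asymptotically $1/(2\nu)$. Static regression has $\nu=1$. The distributed-lag model has

$$\nu=1+\min\{k,L\},\tag{6}$$

and so has the model with $L$ lags of all variables. A model with lagged responses and only current regressors has $\nu=2$ for every $k$ and every $L_0\ge1$. In all models (1), DLTS reaches asymptotically at least $1/(2k+2)$.

Irregular lags give other values. Suppose that $\Phi=\{1\}$ and $k\ge2$ regressors enter at lags $0$, $1$, and $3$. Date $s$ affects only the equations $s+\{0,1,3\}$. It controls all three if one regressor acts only at lag 1 and another only at lag 3. Hence $\tau_n$ is the least number of translates of $\{0,1,3\}$ covering $\{1,\dots,n\}$. The least density of translates of this set that cover the integers is $2/5$ (Newman, 1967), so the optimum tends to $1/5$.

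Next, we determine what can be gained by changing only the trimming rule of RLTS.

**Theorem 2.** *Consider the distributed-lag model with $\nu$ given by (6). For almost every $w$, the LTS slopes have the following properties.*

1. *If $h=\hat h_n$ is any function of the sample with values in $\{p+1,\dots,n\}$, then $\varepsilon_n^*\le1/(L+1+\nu)+O(1/n)$. If always $\hat h_n\ge[n/2]$, as for RLTS with any initial estimator, then $\varepsilon_n^*\le1/(2L+2)+O(1/n)$.*
2. *If $h=[\lambda n]$ for a fixed $\lambda\in(0,1)$, then $\varepsilon_n^*=\min\{(1-\lambda)/(L+1),\,\lambda/\nu\}+O(1/n)$.*

The best rule is therefore the constant $\lambda=\nu/(L+1+\nu)$. For $k<L$ it keeps fewer than half of the equations and still falls short of DLTS. For $k\ge L$, no estimator improves on $1/(2L+2)$. Table 1 gives examples.

Table 1: Limits of uniform breakdown points for the slopes of the distributed-lag model.

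| $k$ | $L$ | RLTS (upper bound) | LTS with the best trimming | Best estimator |
|---|---|---|---|---|
| 1 | 1 | 1/4 | 1/4 | 1/4 |
| 1 | 4 | 1/10 | 1/7 | 1/4 |
| 1 | 12 | 1/26 | 1/15 | 1/4 |
| 3 | 12 | 1/26 | 1/17 | 1/8 |
| 12 | 12 | 1/26 | 1/26 | 1/26 |

The improvement does not extend to the intercept.

**Theorem 3.** *Consider the distributed-lag model, and replace $\psi(\theta)$ by $\alpha$ in (2). Every estimator satisfies $\varepsilon_n^*\le1/(2L+2)+O(1/n)$ for almost every $w$. The LTS intercept with $h=[n/2]+[(p+1)/2]$ attains this value for almost every $w$.*

# 5. Asymptotic properties

A finite-sample breakdown point leaves open whether the error remains bounded as $n\to\infty$. We now show that it does, and we find its order of magnitude near the breakdown point.

## 5.1 Assumptions

Let $v=(x_t,\varepsilon_t)_{t=1}^n\in\mathbb R^{(k+1)n}$.

**Assumption A.** There is a constant $M\ge1$ with the following properties.

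**A1** For every $n$, the vector $v$ has a density bounded by $M^n$.

**A2** $P(\|v\|^2\le Mn)\to1$ as $n\to\infty$.

Assumption A1 holds if the conditional densities of $(x_t,\varepsilon_t)$ given the past are uniformly bounded. It excludes discrete regressors. Assumption A2 holds for stationary ergodic sequences with finite second moments.

## 5.2 Maximal error and efficiency

**Theorem 4.** *Let Assumption A hold in model (1). There is a constant $C$, depending only on $k$, $L$, $\Phi$, and $M$, such that the following statements hold as $n\to\infty$.*

1. *If $\eta\in(0,1)$ is fixed and $0\le m\le\tau_n/2-\eta n$, then $P\{\mathrm{ME}_m(\hat\psi_n,w)\le\gamma e^{C/\eta}\}\to1$.*
2. *Let the sample $Z$ be uncontaminated, and let $P\{\tilde\theta_n\in\Theta,\ \|r(\tilde\theta_n;Z)\|\le R\sqrt n\}\to1$ for some constant $R$. If $\gamma\ge CR$, then $P(\hat\theta_n=\tilde\theta_n)\to1$.*

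For stationary ergodic data with finite second moments, the condition on the pilot holds whenever it converges in probability and lies in $\Theta$ with probability tending to one. DLTS with the RLTS pilot then has the same limit distribution as RLTS. In particular, it is efficient and first-order independent of the initial estimator whenever RLTS is. Letting $\gamma$ diverge slowly removes the need to know $CR$, at the cost of the factor $\gamma$ in point 1.

## 5.3 Lower bounds

The following bounds hold even for estimators that know the distribution of the regressors and errors. Let $\mathrm{ME}_m^K$ denote (2) with the supremum restricted to $\|\beta\|\le K$.

**Theorem 5.** *Consider the distributed-lag model with $\nu$ given by (6), and let the coordinates of $w$ be independent and standard normal. Let $T_n$ be any sequence of estimators.*

1. *If $\eta\in(0,1/2)$, $K>0$, and $m=[\{1/(2\nu)+\eta\}n]$, then*
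$$\liminf_{n\to\infty}P\big\{\mathrm{ME}_m^K(T_n,w)\ge\eta K/(4\nu^{3/2})\big\}\ge1/2.$$
2. *Let $L\ge3k+2$. There are $c,\eta_0>0$, depending only on $k$, such that for $\eta\in(0,\eta_0)$ and $m=[\{1/(2\nu)-\eta\}n]$,*
$$\liminf_{n\to\infty}P\big\{\mathrm{ME}_m(T_n,w)\ge e^{c/\eta}\big\}\ge1/2.$$

Point 1 shows that the threshold $1/(2\nu)$ also matters when the parameters stay fixed as $n$ grows. Below it, the error of DLTS is bounded irrespective of the size of the slopes. Above it, every estimator has a worst-case error proportional to their size.

Point 2 shows that the exponential bound of Theorem 4 is optimal in these models, up to the constant in the exponent. Static Gaussian regression behaves differently: there, the maximum bias of the least median of squares grows only polynomially in $1/\eta$ (Martin et al., 1989). With long lags, exponentially many placements of the outliers control equally many equations. One of these placements fits the remaining equations with an exponentially small error.

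# 6. Conclusion

For continuously distributed data, the reduction of the uniform breakdown point by the factor $1+L$ is unavoidable for the intercept of a distributed-lag model. For its slopes, it is unavoidable exactly when $k\ge L$. Otherwise the factor can be lowered to $1+k$ and no further, and LTS with data-dependent trimming cannot achieve this. DLTS shows that the bounds are attainable, but its criterion is combinatorial and we do not provide a fast algorithm. We also leave open the growth of the error near the breakdown point for $L<3k+2$.

# Appendix

Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on $k$, $L$, and $\Phi$. In the distributed-lag model, starting values of the response are set to zero. The sets $\{w:\mathrm{ME}_m(T,w)>a\}$ are projections of Borel sets and hence universally measurable.

## A. Proofs of the fundamental properties

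Let $n'=n-2L$ and $v_t=(x_t,\varepsilon_t)$. For $g(B)=\sum_{l=0}^{2L}g_lB^l$ with $g_l\in\mathbb R^{k+1}$, and for $u\in\mathbb R^n$, put

$$G_gv=(g(B)^\top v_t)_{t=2L+1}^n,\qquad F_\phi u=(\phi(B)u_t)_{t=2L+1}^n.$$

The operator norm of $G_g$ is at most $\Lambda\|g\|$, where $\Lambda=\sqrt{2L+1}$. Consider the spaces $F_\phi V_J(\theta')+\mathbb R\mathbf 1\subseteq\mathbb R^{n'}$, where $\phi\in\Phi$, $\theta'\in\Theta$, and $J$ is any set of cells. Let $\mathcal U_\rho$ consist of those with codimension at least $\rho$, and define

$$\kappa_\rho(v)=n^{-1/2}\inf\{\operatorname{dist}(G_gv,U):\ \|g\|=1,\ U\in\mathcal U_\rho\}.$$

Finally, put $d_1=2L+k(L+1)$, $d_2=(k+1)(2L+1)$, and $d_0=d_1+d_2$. Note that $D-2L-1>d_0$.

**Lemma 6.** *If $v$ is standard normal, $\rho>d_0$ is an integer, $R\ge1$, and $0<\delta<1$, then*

$$P\{\kappa_\rho(v)<\delta,\ \|v\|\le R\sqrt n\}\le(CR)^n\delta^{\rho-d_0}.\tag{7}$$

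*In particular, $\kappa_\rho(v)>0$ for almost every $v$.*

*Proof:* We may assume $\rho\le n'$, since otherwise $\mathcal U_\rho$ is empty.

*Step 1: a net of subspaces.* We use the bound of Warren (1968) in the form given by Goldberg and Jerrum (1995). It states that $s\ge d_1$ real polynomials of degree at most $a$ in $d_1$ variables realize at most $(8eas/d_1)^{d_1}$ sign vectors in $\{-1,0,1\}^s$.

Each $U\in\mathcal U_\rho$ has a basis selected from $\mathbf 1$ and the $(k+1)(n+L)$ vectors associated with single cells. There are at most $C^n$ selections. For a fixed selection, the basis matrix $W$ has entries that are polynomials of degree at most 2 in the $d_1$ variables $(\phi,\phi',\beta')$. Where $W$ has full column rank, the orthogonal projector on its range has entries $\Pi_{ij}=P_{ij}/P_0$. Here $P_0=\det W^\top W>0$ and $P_{ij}$ are polynomials of degree at most $4n$.

Consider the at most $3n^3/\delta$ polynomials $P_{ij}-(l\delta/n)P_0$ with integers $|l|\le n/\delta$. If two such parameter values give the same sign vector, their projectors differ by at most $\delta/n$ in every entry, and hence by at most $\delta$ in operator norm. Choose one member of $\mathcal U_\rho$ for each selection and sign vector that occurs. This gives a $\delta$-net of $\mathcal U_\rho$ with at most $C^n\delta^{-d_1}$ elements.

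The unit sphere of filters $g$ has a $\delta$-net with at most $(3/\delta)^{d_2}$ elements. On the event in (7), some pair $(g,U)$ from the two nets satisfies

$$\operatorname{dist}(G_gv,U)\le3\Lambda R\delta\sqrt n.\tag{8}$$

*Step 2: one pair.* The vector $G_gv$ consists of $n'$ consecutive values of a stationary Gaussian moving average. The determinant of its covariance matrix $\Sigma$ is a product of $n'$ one-step prediction variances. By the Kolmogorov–Szegő formula, each of them is at least

$$\exp\Big\{\frac1{2\pi}\int_0^{2\pi}\log\|g(e^{i\omega})\|^2\,d\omega\Big\}.$$

Every coefficient of a scalar polynomial $f$ of degree at most $2L$ is bounded in absolute value by $4^L\exp\{(2\pi)^{-1}\int_0^{2\pi}\log|f(e^{i\omega})|\,d\omega\}$ (Mahler, 1960). Some coefficient of $g$ has absolute value at least $d_2^{-1/2}$. Hence $\det\Sigma\ge(16^{-L}/d_2)^{n'}$.

Project $G_gv$ on a $\rho$-dimensional subspace of $U^\perp$. Since $\|\Sigma\|\le\Lambda^2$, Fischer's determinant inequality shows that the covariance matrix of the projection has determinant at least $\Lambda^{-2n}\det\Sigma$. The density of the projection is thus at most $C^n$. A ball of radius $a\sqrt n$ in $\mathbb R^\rho$ has volume

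$$a^\rho(\pi n)^{\rho/2}/\Gamma(1+\rho/2)\le a^\rho e^{\pi n}.$$

Therefore (8) has probability at most $(CR)^n\delta^\rho$, and a union bound gives (7). Letting $\delta\to0$ and then $R\to\infty$ proves the last claim. □

**Lemma 7.** *Let $\theta,\theta'\in\Theta$ and $Z\in\mathcal Z(\theta,w)$. If $V_J(\theta')$ has codimension at least $\rho+2L+1$ in $\mathbb R^n$, then*

$$\operatorname{dist}\{r(\theta';Z),V_J(\theta')\}\ge c\sqrt n\,\kappa_\rho(v)\,\{1+\|\psi(\theta')-\psi(\theta)\|\}.$$

*Proof:* Put $q=\phi'\beta-\phi\beta'$ and $g=(q,\phi')$. For $t>2L$, equation (1) gives

$$\phi(B)r_t(\theta';Z)=q(B)^\top x_t+\phi'(B)\varepsilon_t+\phi'(1)\alpha-\phi(1)\alpha'.$$

Thus $F_\phi r(\theta';Z)$ differs from $G_gv$ by a multiple of $\mathbf 1$. The space $U=F_\phi V_J(\theta')+\mathbb R\mathbf 1$ has dimension at most $n'-\rho$, so it belongs to $\mathcal U_\rho$. As $\|F_\phi\|\le C$,

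$$C\operatorname{dist}\{r(\theta';Z),V_J(\theta')\}\ge\operatorname{dist}(G_gv,U)\ge\sqrt n\,\kappa_\rho(v)\|g\|.$$

Since $\phi'$ has constant term one, $\|g\|^2\ge1+\|q\|^2$. Finally, $\beta/\phi-\beta'/\phi'=q/(\phi\phi')$, and the first $2L+1$ coefficients of $1/(\phi\phi')$ are bounded on $\Phi\times\Phi$. Hence $\|\psi(\theta')-\psi(\theta)\|\le C\|q\|$. □

**Lemma 8.** *Let $T$ be any estimator. The following statements also hold with $\alpha$ in place of $\psi(\theta)$.*

1. *If $Z\in\mathcal Z(\theta,w)$, $Z'\in\mathcal Z(\theta',w')$, and $d(Z,Z')\le2m$, then*
$$\mathrm{ME}_m(T,w)+\mathrm{ME}_m(T,w')\ge\|\psi(\theta)-\psi(\theta')\|.$$
*The same holds for $\mathrm{ME}_m^K$ if $\|\beta\|,\|\beta'\|\le K$.*
2. *Let a random vector $\xi$ have a density, and let $f$ be affine on each set of a finite Borel partition. Then the law of $\xi+sf(\xi)$ converges to that of $\xi$ in total variation as $s\to0$.*
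3. *Let $f$ be affine. Suppose that, for all $w$ and $s>0$, there are samples as in point 1 with $w'=w+sf(w)$ and with $\|\psi(\theta)-\psi(\theta')\|$ arbitrarily large. Then $\mathrm{ME}_m(T,w)=\infty$ for almost every $w$.*

*Proof:* 1. Split the dates at which the samples differ into two sets of size at most $m$. The sample that agrees with $Z$ on the first set and with $Z'$ elsewhere is within distance $m$ of both. Apply the triangle inequality.

2. On each set of the partition, an integrable function is transported by affine maps that tend to the identity. The transported functions converge in $L^1$. This is clear for continuous functions with compact support and follows in general by approximation.

3. Otherwise there are $a<\infty$ and a compact set $A$ of positive measure on which $\mathrm{ME}_m\le a$. Apply point 2 to the uniform distribution on $A$. For small $s$, some $w\in A$ has $w+sf(w)\in A$, which contradicts point 1. □

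*Proof of Theorem 1:* 1. Let $2m\ge\tau_n$. Choose $S$ with $|S|=\tau_n$ and $(0,\phi,b)\in\Theta$ with $V_S(0,\phi,b)=\mathbb R^n$. We may assume $b\ne0$, because $V_S(0,\phi,0)\subseteq V_S(0,\phi,b)$ for all $b$. There are then sequences $e_t\in\mathbb R$ and $u_t\in\mathbb R^k$, supported on $S$ and linear in $x$, such that

$$\phi(B)e_t-b(B)^\top u_t=b(B)^\top x_t,\qquad t=1,\dots,n.$$

For $s,K>0$, let $\theta=(0,\phi,K(1-s)b)$ and $\theta'=(0,\phi,Kb)$. Take $Z=(y,x)\in\mathcal Z(\theta,w)$ and $Z'=(y+Kse,\,x+su)$. Then

$$r_t(\theta';Z')=\varepsilon_t+Ks\{\phi(B)e_t-b(B)^\top u_t-b(B)^\top x_t\}=\varepsilon_t.$$

Hence $Z'\in\mathcal Z(\theta',w')$ for $w'=(x+su,\varepsilon)$, which does not depend on $K$. Also $d(Z,Z')\le2m$ and $\psi(\theta')-\psi(\theta)=Ks\,\psi(0,\phi,b)$. The last vector is non-zero, since $b/\phi$ and $b$ have the same first non-zero coefficient. Let $K\to\infty$ and apply Lemma 8(3).

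2. The response cells at dates $1,\dots,n$ generate a triangular basis of $\mathbb R^n$. A space $V_S(\theta')$ of codimension $j$ can thus be completed to $\mathbb R^n$ by adding $j$ dates. By (3),

$$\operatorname{codim}V_S(\theta')\ge\tau_n-|S|\qquad\text{for all }S\text{ and }\theta'\in\Theta.\tag{9}$$

Let $Z\in\mathcal Z(\theta,w)$ and $d(Z,\tilde Z)\le m\le m_n$. Put $\rho=\tau_n-m_n-m-2L-1$, so that $\rho>d_0$. Every sample competing in $Q(\theta';\tilde Z)$ differs from $Z$ at no more than $m_n+m$ dates. Lemma 7 and (9) yield

$$Q(\theta';\tilde Z)\ge c\sqrt n\,\kappa_\rho(v)\{1+\|\psi(\theta')-\psi(\theta)\|\}\qquad\text{for all }\theta'\in\Theta.\tag{10}$$

On the other hand, $Z$ itself competes, so $Q(\theta;\tilde Z)\le\|\varepsilon\|$. If $\kappa_\rho(v)>0$, the infimum in (5) is positive, acceptable points exist, and

$$\mathrm{ME}_m(\hat\psi_n,w)\le\frac{\gamma\|\varepsilon\|}{c\sqrt n\,\kappa_\rho(v)}.\tag{11}$$

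Take $m=m_n$ and use Lemma 6.

3. Arrange the coefficients of (1) in a matrix whose rows are lags and whose columns are series. A non-zero minor of order $a$ requires distinct series $j_i$ and lags $l_0<\dots<l_{a-1}$ with $L_{j_i}\ge l_i\ge i$. The rank of the matrix is therefore at most $\nu$. Consequently,

$$\dim V_S(\theta)\le\nu|S|,\tag{12}$$

and $\tau_n\ge\lceil n/\nu\rceil$.

For the converse, let $S=\{1,1+\nu,1+2\nu,\dots\}\cap[1,n]$, and treat the constant term $\phi_0$ as a free coefficient for the moment. Give series $j_l$ the coefficient one at lag $l$ for $l<\nu$, and set all other coefficients to zero. Then $V_S=\mathbb R^n$. Hence some $n\times n$ minor of the matrix generating $V_S$ is a non-zero polynomial in the coefficients. It is homogeneous in $(\phi_0,\dots,\phi_{L_0})$, so it remains non-zero after setting $\phi_0=1$. It cannot vanish on all of $\Phi\times\mathcal B$, which has non-empty interior. Thus $\tau_n\le|S|=\lceil n/\nu\rceil$. □

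*Proof of Theorem 2:* Let $m\ge1$, $(L+1)m\le n$, and $S=\{1+(L+1)i:0\le i<m\}$. Each of the first $(L+1)m$ equations involves exactly one date of $S$, and the other equations involve none. Put $u_t=\sum_{l=0}^L(l+1)x_{1,t-l}$. For almost every $w$, the following two properties hold:

- The numbers $(l+1)u_{s+1}$, $s\in S$, $0\le l\le L$, are distinct and non-zero, because the linear forms $u_t$ are linearly independent.
- No $p+1$ uncontaminated equations can be fitted exactly, because their errors would have to lie in a proper subspace determined by $x$.

Let the clean sample be $y_t=Ku_t+\varepsilon_t$, denote its slopes by $\beta^K$, and let $K\to\infty$ with $w$ fixed. Define $\theta^\circ=(0,1,\beta^\circ)$ by

$$\beta^\circ(B)^\top x_t=\sum_{l=1}^{\nu-1}x_{l,t-l}.\tag{13}$$

Under $\theta^\circ$, the cell $y_s$ enters only equation $s$, and $x_{l,s}$ enters only equation $s+l$ for $1\le l<\nu$. For each $s\in S$, replace these $\nu$ cells so that the corresponding residuals at $\theta^\circ$ vanish. All contaminated data are $O(K)$, and $\tilde x_{1,s}=Ku_{s+1}+O(1)$. The LTS criterion at $\theta^\circ$ is therefore $O(K^2)$ for every $h$, and it is zero for $h\le\nu m$.

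Suppose that $\mathrm{ME}_m<\infty$. The LTS solution $(\alpha',\beta')$ at the contaminated sample then has $\beta'=\beta^K+O(1)$. Its residual in equation $s+l$, for $s\in S$ and $0\le l\le L$, equals

$$-\alpha'-K^2(l+1)u_{s+1}+O(K).$$

In an uncontaminated equation, it equals $-\alpha'+O(K)$. If the retained equations included one of the first $(L+1)m$, two retained residuals would differ by an amount of order $K^2$. The criterion would then be at least of order $K^4$ and exceed its value at $\theta^\circ$.

For large $K$, only uncontaminated equations are therefore retained. As there are more than $p$ of them, the minimum of the criterion is positive. The number $h$ used at this sample must consequently satisfy

$$\nu m<h\le n-(L+1)m.\tag{14}$$

Condition (14) fails for every $h$ if $m=\lceil n/(L+1+\nu)\rceil$. It fails for every $h\ge[n/2]$ if $m=[(n-[n/2])/(L+1)]+1$. For $h=[\lambda n]$, it fails if $m=[\min\{(n-h)/(L+1),h/\nu\}]+1$. All three choices satisfy $(L+1)m\le n$ for large $n$, which proves the upper bounds.

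Conversely, let $h$ be fixed and $m\le\min\{(n-h)/(L+1),(h-D)/\nu\}$. Let $Z\in\mathcal Z(\theta,w)$ be contaminated at no more than $m$ dates. At least $h$ equations are unaffected, so the LTS solution $\theta'$ has criterion at most $\|\varepsilon\|^2$. Let $J$ consist of the cells at the contaminated dates and the response cells of the $n-h$ trimmed equations. Then

$$\operatorname{dist}\{r(\theta';Z),V_J(\theta')\}\le\|\varepsilon\|.$$

By (12), $V_J(\theta')$ has codimension at least $h-\nu m\ge D$. Lemmas 6 and 7 show that $\mathrm{ME}_m<\infty$ for almost every $w$. □

*Proof of Theorem 3:* Let $\beta(B)^\top x_t=K\sum_{l=0}^Lx_{1,t-l}$. Add $s$ to $x_{1,t}$ at the $\lceil n/(L+1)\rceil$ dates $t\equiv1\pmod{L+1}$, and subtract $Ks$ from $\alpha$. Every equation contains exactly one altered cell, so (1) holds with the same responses and errors. Since $K$ is arbitrary, Lemma 8(3) gives $\mathrm{ME}_m=\infty$ for almost every $w$ once $2m\ge\lceil n/(L+1)\rceil$.

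If any $p$ rows of the design matrix are linearly independent, the stated LTS estimator stays bounded when up to $[(n-p)/2]$ equations are replaced (Rousseeuw and Leroy, 1987, Chapter 3, Theorem 6). By regression equivariance, the resulting bound on its error does not depend on $\theta$. Since $m$ dates affect at most $(L+1)m$ equations, it remains to verify the condition on the rows.

Each $p\times p$ minor is a polynomial in $x$. Take $x_{j,t}=\sum_{i=0}^L a_{ji}^t$ with distinct positive numbers $a_{ji}\ne1$. An invertible transformation turns the columns of the design into $(1)_t$ and $(a_{ji}^t)_t$. The minors become generalized Vandermonde determinants, which are non-zero. Hence no minor vanishes identically, and all are non-zero for almost every $x$. □

## B. Proofs of the asymptotic properties

*Proof of Theorem 4:* Constants may now depend on $M$ as well.

1. For large $n$, we have $m\le m_n$ and $\rho=\tau_n-m_n-m-2L-1\ge\eta n$. On the ball $\|v\|^2\le Mn$, the density of $v$ is at most $C^n$ times the standard normal density by Assumption A1. Lemma 6 gives, for some $C_1\ge1$,

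$$P\{\kappa_\rho(v)<\delta,\ \|v\|^2\le Mn\}\le C_1^n\delta^{\eta n-d_0}.$$

For $\delta=(2C_1)^{-1/\eta}$, the right-hand side equals $2^{-n}\delta^{-d_0}$ and tends to zero. By Assumption A2, both $\kappa_\rho(v)\ge\delta$ and $\|\varepsilon\|^2\le Mn$ hold with probability tending to one. The claim follows from (11).

2. Since $\tau_n\ge n/(k+1)$, the preceding argument applies with $m=0$ and $\eta=1/(2k+2)$. By (10), $\inf_{\theta'}Q(\theta';Z)\ge\sqrt n/C$ with probability tending to one. As $Q(\tilde\theta_n;Z)\le\|r(\tilde\theta_n;Z)\|$, the pilot is acceptable with probability tending to one if $\gamma\ge CR$. □

The next lemma is a version of the second-moment bound for number partitioning (Karmarkar et al., 1986).

**Lemma 9.** *Let $\xi\sim N(0,I_H)$, and let $z_H$ be independent of $\xi$ and bounded in probability. Then, as $H\to\infty$,*

$$P\Big\{\min_{\omega\in\{-1,1\}^H}|H^{-1/2}\omega^\top\xi-z_H|\le2^{-H/2}\Big\}\to1.$$

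*Proof:* It suffices to prove convergence uniformly over constant $z_H$ in a bounded interval. Constants may depend on this interval. Let $W$ count the vectors $\omega$ that satisfy the inequality. The variables $H^{-1/2}\omega^\top\xi$ are standard normal with correlations $\omega^\top\omega'/H$. Hence

$$\mathrm EW^2/(\mathrm EW)^2=\mathrm E\,R(\zeta),$$

where $\zeta$ is an average of $H$ independent random signs. The function $R(\zeta)$ is the probability that two standard normal variables with correlation $\zeta$ both lie within $2^{-H/2}$ of $z_H$, divided by the same probability under independence.

The form of the bivariate normal density gives three estimates:

- For $|\zeta|\le H^{-1/4}$, $R(\zeta)\to1$ uniformly.
- For $H^{-1/4}<|\zeta|<1$, $R(\zeta)\le C(1-\zeta^2)^{-1/2}\le C\sqrt H$. By Hoeffding's inequality, this case has probability at most $2e^{-\sqrt H/2}$.
- For $|\zeta|=1$, $R(\zeta)\le C2^{H/2}$. This case has probability $2^{1-H}$.

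Thus $\mathrm E\,R(\zeta)\to1$, and $P(W>0)\ge(\mathrm EW)^2/\mathrm EW^2\to1$. □

*Proof of Theorem 5:* All intercepts below are zero.

1. Let $s=\eta\nu^{-3/2}$, $\beta=K\beta^\circ/\|\beta^\circ\|$ with $\beta^\circ$ from (13), and $\beta'=\beta/(1+s)$. The vectors $\xi_t=(x_{l,t-l})_{l=1}^{\nu-1}$, $t=1,\dots,n$, consist of distinct cells. For $t\equiv l\pmod\nu$ with $1\le l<\nu$, let $\xi_t''$ be obtained by adding $s\mathbf 1^\top\xi_t$ to the $l$th coordinate of $\xi_t$. Then $\mathbf 1^\top\xi_t''=(1+s)\mathbf 1^\top\xi_t$, and the altered cell has a date divisible by $\nu$.

The Kullback–Leibler divergence of the law of $\xi_t''$ from the standard normal law is

$$s+(\nu-1)s^2/2-\log(1+s)\le\nu s^2/2.$$

By Pinsker's inequality, we can construct standard normal vectors $\xi_t'$, independently for different $t$, with $P(\xi_t'\ne\xi_t'')\le s\sqrt\nu/2$. Let $w'$ be $w$ with $\xi_t$ replaced by $\xi_t'$ for all $t$ not divisible by $\nu$. Then $w'$ is standard normal.

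Let $Z$ and $Z'$ be generated by $(\beta,w)$ and $(\beta',w')$. If $\xi_t'=\xi_t''$, then $y_t'=y_t$. The samples thus differ only at dates divisible by $\nu$ and at no more than $\nu$ further dates for each $t$ with $\xi_t'\ne\xi_t''$. Consequently,

$$d(Z,Z')\le n/\nu+\eta n/2+o_p(n),$$

which is at most $2m$ with probability tending to one. Since $\|\beta-\beta'\|\ge sK/2$, Lemma 8(1) shows that $\mathrm{ME}_m^K\ge sK/4$ then holds at $w$ or at $w'$. These vectors have the same law, which proves the claim.

2. Here $\nu=k+1$ and $L\ge3\nu-1$. Define $b$ by

$$b(B)^\top x_t=\sum_{l=1}^{k-1}x_{l,t-l}+\sum_{l=\nu}^{2\nu-1}x_{k,t-l}-\sum_{l=2\nu}^{3\nu-1}x_{k,t-l}.$$

Let $H$ be an integer to be chosen later, and put $I=4H+4$, $N=\nu I+1$, and $\Delta=2^{H/4}$.

*Step 1: placements of the outliers.* Cut $\{1,\dots,n\}$ into $[n/N]$ consecutive blocks of length $N$ and a remainder. Call all blocks but the last one *active*. Within an active block, number the dates $0,\dots,N-1$, and continue this numbering into the next block.

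Choose $\sigma_i\in\{0,1\}$ freely for $i\in\{4,8,\dots,4H\}$. Set $\sigma_i=0$ for the other $i\in\{0,\dots,I-1\}$, and set $\sigma_I=\sigma_{I+1}=1$. Define

$$s_i=\nu i+\sigma_i\quad(0\le i<I),\qquad t_j=\nu j+k(1-\sigma_j)\quad(0\le j\le I+1).$$

For $i<I$, the numbers $s_i,\dots,s_i+k-1$ and $t_i$ partition $\{\nu i,\dots,\nu i+k\}$. Further, $t_I=N-1$ is the last date of the block, and $t_{I+1}=N+k$ is the date $t_0$ of the next block. Call $\{t_1,\dots,t_{I+1}\}$ the *chain* of the block. It lies in $[\nu,N+k]$, and these intervals are disjoint for different blocks.

Let $S$ consist of the dates $s_i$ of all active blocks, the date $t_0$ of the first block, and all dates after the active blocks. Then $|S|\le In/N+2N$. We claim that

$$V_S(0,1,b)\ \text{contains every vector whose sum over each chain is zero.}\tag{15}$$

The cells $y_{s_i},x_{1,s_i},\dots,x_{k-1,s_i}$ enter only the equations $s_i,s_i+1,\dots,s_i+k-1$, respectively. Together with the response cells at the other dates of $S$, they generate the unit vectors of all equations outside the chains.

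The cell $x_{k,s_i}$ enters only equations in $[\nu,\nu(I+2)-1]$, an interval that meets no other chain. Within its own chain,

$$t_j-s_i=\nu(j-i)+(k-k\sigma_j-\sigma_i).$$

The last bracket lies in $[0,\nu-1]$ unless $\sigma_i=\sigma_j=1$. In that case it equals $-1$, and either $j\le i$ or $j\ge i+4$, so that $t_j-s_i\notin[\nu,3\nu-1]$. Hence $x_{k,s_i}$ has the coefficient $1$ in equation $t_{i+1}$, the coefficient $-1$ in equation $t_{i+2}$, and zero elsewhere on the chains. These $I$ differences span the vectors on the chain that sum to zero, which proves (15).

*Step 2: choice of the placement.* In every active block, choose the free $\sigma_i$ to minimize $|\sum_{j=1}^{I+1}x_{1,t_j}|$, and denote the resulting sum by $X$. These variables are independent and identically distributed across blocks.

A free index $i$ contributes either $x_{1,\nu i}$ or $x_{1,\nu i+k}$, that is, their average plus or minus half of their difference. The possible sums therefore have the form

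$$Y+2^{-1/2}\omega^\top\xi,\qquad\omega\in\{-1,1\}^H,$$

where $\xi\sim N(0,I_H)$ and $Y\sim N(0,7H/2+5)$ are independent. Lemma 9 with $z_H=-Y\sqrt{2/H}$ shows that $|X|\le\sqrt H\,2^{-H/2}$ with probability tending to one. Hence

$$\pi_H=\mathrm E\min\{1,\Delta|X|\}\to0\qquad\text{as }H\to\infty.$$

*Step 3: the two samples.* Define $a\in\mathbb R^n$ by $a_t=\Delta x_{1,t}-\Delta X$ at the date $t_1$ of each active block, and by $a_t=\Delta x_{1,t}$ elsewhere. Its chain sums vanish. By (15), there are $u_t\in\mathbb R^k$, supported on $S$, such that

$$b(B)^\top u_t=a_t\qquad\text{for all }t\in\{1,\dots,n\}\setminus S.$$

For each of the finitely many placements, $u$ can be taken linear in $x$.

The total variation distance between $N(0,1)$ and $N(\Delta X,1)$ is at most $\min\{1,\Delta|X|\}$. Conditionally on $x$, and independently across active blocks, we can thus construct a standard normal $\varepsilon_{t_1}'$ that equals $\varepsilon_{t_1}+\Delta X$ except with at most this probability. Call a block *exceptional* if the equality fails. At all other dates, let $\varepsilon_t'=\varepsilon_t$. Then $\varepsilon'$ is standard normal and independent of $x$.

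Let $x'=x+u/K$ and $w'=(x',\varepsilon')$. By Lemma 8(2), we can choose $K=K_n$ so large that the laws of $w'$ and $w$ are within $1/n$ in total variation. Define $Z$ and $Z'$ by

$$y_t=Kb(B)^\top x_t+\Delta x_{1,t}+\varepsilon_t,\qquad y_t'=Kb(B)^\top x_t'+\varepsilon_t'.$$

Their slope vectors are at distance $\Delta$. For $t\notin S$, we have $x_t'=x_t$ and

$$y_t'-y_t=a_t-\Delta x_{1,t}+\varepsilon_t'-\varepsilon_t.$$

This difference vanishes except at the date $t_1$ of an exceptional block. Since $I/N=1/\nu-1/(\nu N)$, the law of large numbers gives, for fixed $H$,

$$d(Z,Z')\le n\Big(\frac1\nu-\frac1{\nu N}+\frac{\pi_H}N\Big)+o_p(n).\tag{16}$$

*Step 4: choice of $H$.* Let $H$ be the largest integer with $4\nu N\eta<1$. As $N=4\nu H+4\nu+1$, we have $\eta H\to1/(16\nu^2)$ as $\eta\to0$. Hence there are $c,\eta_0>0$, depending only on $k$, such that $\pi_H\le1/(2\nu)$ and $\Delta/2\ge e^{c/\eta}$ for $\eta<\eta_0$.

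The bracket in (16) is then at most $1/\nu-1/(2\nu N)<1/\nu-2\eta$. Thus $d(Z,Z')\le2m$ with probability tending to one. By Lemma 8(1),

$$P\{\mathrm{ME}_m(T_n,w)\ge\Delta/2\}+P\{\mathrm{ME}_m(T_n,w')\ge\Delta/2\}\ge1-o(1).$$

The two probabilities differ by at most $1/n$, which completes the proof. □
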